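# When Is a Least-Squares Solution of Inconsistent Convex Constraints Independent of the Metric?

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Inconsistent convex constraints on a signal are commonly reconciled by minimizing a weighted sum of squared distances. We ask when such a solution is the same for every scalar product. For finitely many closed convex sets in a finite-dimensional space, we show that this requires exact cancellation: along almost every line through the solution, the sets entered with a common tangent hyperplane must balance one another. This condition is also sufficient for smooth sets. It leads to characterizations for all planar families and for families of smooth and polyhedral sets. We also find the exact worst-case trade-off between the least-squares criteria of two metrics in dimension three or more, and we correct a published statement on Dykstra's algorithm.**

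## I. INTRODUCTION

In quadratic signal recovery, a cost $J\colon x\mapsto\sum_j\alpha_j\|L_jx-r_j\|_j^2$ is minimized over the intersection of closed convex sets $(S_i)_{i\in I}$. When $R=\sum_j\alpha_jL_j^*L_j$ is invertible, this amounts to projecting the unconstrained minimizer $r$ of $J$ onto the intersection in the norm $\|x\|_R=\langle Rx\mid x\rangle^{1/2}$ [4]. If the constraints are inconsistent, the intersection is replaced by the set $G$ of minimizers of $\Phi=\sum_i\omega_id_{S_i}^2$ [3], [4]. Two norms are then present, and the second has its own least-squares solutions,

$$G_R=\operatorname{Argmin}\Phi_R,\quad\text{where}\quad \Phi_R(x)=\sum_{i\in I}\omega_i\min_{y\in S_i}\|x-y\|_R^2. \tag{1}$$

According to [4, Thm. 19i)], the parallel Dykstra algorithm, run with the projectors of $\|\cdot\|_R$, minimizes $J$ over $G$. In fact it minimizes $J$ over $G_R$, and the two sets can be disjoint. The cost was meant only to select one of the least-squares solutions, but with this algorithm it also changes which signals count as solutions.

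This raises a question that does not seem to have been asked. Which constraints admit a *metric-free* solution, that is, a signal lying in $G_R$ for every $R$? Two constructions are immediate.

- If $S_i=v_i+V$ for a common vector subspace $V$, then $\sum_i\omega_iv_i$ is metric-free.
- If $S_i=x+t_iC$ for a common closed convex set $C$ and $\sum_i\omega_it_i=0$, then $x$ is metric-free.

Since the number and the shapes of the sets are arbitrary, one might expect many other examples, in which sets lying in different directions compensate one another as the metric varies. Our main result rules this out. Smooth parts of the boundaries can cancel only along lines through the solution, and only when their tangent hyperplanes are parallel. No regularity or boundedness assumption is needed.

Section II fixes the notation and Section III reviews earlier work. Metric-free solutions are studied in Section IV. Section V determines the cost of using the wrong metric, and Section VI concludes. All proofs are in the Appendix.

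## II. NOTATION, ASSUMPTIONS, AND BACKGROUND

### A. Notation

The signal space $\mathcal H$ is Euclidean, of finite dimension $N\ge2$. A *metric* is a symmetric positive definite operator $R$. The projector onto a nonempty closed convex set $C$ in the norm $\|\cdot\|_R$ is $P_C^R$. A property holds for *generic* $R$ if it holds outside a countable union of nowhere dense sets of metrics. By Baire's theorem, it then holds on a dense set. The phrase "almost every line" refers to the rotation-invariant measure on the lines through a given point.

The normal cone to $C$ at $p\in C$ is $N_C(p)$, and the *tangent space* is $V_C(p)=N_C(p)^\perp$. This is the largest subspace contained in the tangent cone, so it does not depend on the metric. The point $p$ is *smooth* if $V_C(p)$ is a hyperplane, and $C$ is *smooth* if all its boundary points are. If $V_C(p)$ has codimension at least two, we call $p+V_C(p)$ an *edge flat* of $C$.

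### B. Assumptions

**Assumption 1** *The index set is $I=\{1,\dots,m\}$, the sets $S_i\subset\mathcal H$ are nonempty, closed, and convex, and the weights $\omega_i$ are strictly positive and sum to one.*

We write $P_i^R$ and $V_i$ for $P_{S_i}^R$ and $V_{S_i}$. A point $p\in S_i$ equals $P_i^Rx$ if and only if $R(x-p)\in N_{S_i}(p)$. For $p=P_i^Rx$ and $p'=P_i^{R'}x$, this gives
$$\|p-p'\|_R^2\le\langle(R'-R)(p'-x)\mid p-p'\rangle ,$$
so $R\mapsto P_i^Rx$ is locally Lipschitz. Since $\Phi_R$ is convex and differentiable,

$$x\in G_R\quad\Leftrightarrow\quad\sum_{i\in I}\omega_i(P_i^Rx-x)=0. \tag{2}$$

If one of the sets is bounded, then $G_R\neq\emptyset$.

### C. Balanced lines

The following notions involve no metric.

**Definition 2** *Let $\ell$ be a line through $x$, and let $C$ be a closed convex set not containing $x$. The line* enters $C$ at $p$ through $V$ *if $p$ is the point of $C\cap\ell$ nearest to $x$ and $V=V_C(p)$ is a hyperplane not parallel to $\ell$. The line is* balanced *if, for every hyperplane $V$,*

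$$\sum_{i:\ \ell\text{ enters }S_i\text{ at }p_i\text{ through }V}\omega_i(p_i-x)=0. \tag{3}$$

**Lemma 3** (See Appendix) *Let $C$ be nonempty, closed, and convex, and take $x=0\notin C$. On the cone $K=\bigcup_{s>0}sC$, define $g(u)=\max\{s>0\mid u\in sC\}$.*

i) *The function $g$ is concave. For $u\in K$, the line $\mathbb Ru$ enters $C$ if and only if $u\in\operatorname{int}K$ and $g$ is differentiable at $u$. It then enters at $u/g(u)$ through $\nabla g(u)^\perp$.*

ii) *Almost every line that meets $C$ enters it. The entry point and the hyperplane depend continuously on the entering line.*

iii) *If $\ell$ enters $C$ at $p$ through $V$ and $R\ell\perp V$, then $P_C^R0=p$. Conversely, if $p=P_C^R0$ is smooth, then $\mathbb Rp$ enters $C$ at $p$ through $(Rp)^\perp$.*

## III. EXISTING RESULTS

### A. Dykstra's algorithm

The parallel Dykstra algorithm [4, Algorithm 6] starts from $x_0=z_{i,0}=r$ and iterates

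$$x_{n+1}=\sum_{i\in I}\omega_iP_i^Rz_{i,n},\qquad z_{i,n+1}=x_{n+1}+z_{i,n}-P_i^Rz_{i,n}. \tag{4}$$

The original norm does not appear in (4). Applied in the norm $\|\cdot\|_R$, the known convergence theorem reads as follows.

**Theorem 4** [1, Thm. 6.1], [8] *If one of the sets is bounded, the sequence $(x_n)_{n\ge0}$ in* (4) *converges to $P_{G_R}^Rr$.*

**Example 5** In $\mathbb R^2$, take $S_1=\{0\}$, $S_2=\{y\mid y_1+y_2\ge1\}$, equal weights, and $J(y)=y_1^2+3y_2^2$. Thus $R=\operatorname{diag}(1,3)$ and $r=0$. Put $e=(3/4,1/4)$. By induction, $z_{2,n}=-ne/2$ and $P_2^Rz_{2,n}=e$. Hence $x_n=(3/8,1/8)$ for every $n\ge1$, whereas $G=\{(1/4,1/4)\}$.

Therefore $G$ must be replaced by $G_R$ in [4, Thm. 19i)]. The other two algorithms in that theorem use the projectors of the original norm and are not affected.

### B. Related work

The influence of the metric is well understood for linear least squares. Kruskal [9] characterized the equality of the ordinary and generalized estimators, their relative efficiency is governed by Kantorovich-type inequalities [2], and Stewart [11] bounded weighted projectors uniformly over diagonal weights. The statistical choice of a projection metric under linear inequalities is studied in [5]. These works do not treat several inconsistent convex constraints.

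The closest results in method come from geometry. Converses of Abel's theorem state that analytic arcs lie on an algebraic curve when a suitable sum over their intersections with a moving line vanishes [6], [7], [13]. Steps 4 and 5 in the proof of Lemma 10 adapt two devices from this literature: the differential relations among such sums and the use of Hankel determinants (see also [12]).

## IV. METRIC-FREE SOLUTIONS

### A. Main result

**Theorem 6** (See Appendix) *Under Assumption 1, if $x$ is metric-free, then almost every line through $x$ is balanced.*

The hypothesis is the single equation (2), in which all the constraints are mixed. The conclusion splits it into one equation for each line and each tangent hyperplane.

### B. Characterizations

**Theorem 7** (See Appendix) *Let $x\in\mathcal H$.*

i) *Suppose that every $S_i$ is smooth. Then $x$ is metric-free if and only if almost every line through $x$ is balanced.*

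ii) *Suppose that $N=2$. Then $x$ is metric-free if and only if $x\in G$ and almost every line through $x$ is balanced.*

iii) *Suppose that every $S_i$ has at most countably many edge flats. Then $x$ is metric-free if and only if, for generic $R$ and every subspace $V$,*

$$\sum_{i:\ V_i(P_i^Rx)=V}\omega_i(P_i^Rx-x)=0. \tag{5}$$

Item i) covers constraints $f_i\le0$ in which $f_i$ is convex, differentiable, and negative somewhere. Item iii) covers any mixture of such constraints with polyhedra. For quadratic constraints the answer is explicit. By an ellipsoid we mean a bounded solid ellipsoid with nonempty interior.

**Corollary 8** (See Appendix) *Suppose that every $S_i$ is an ellipsoid or a polyhedron. If $x$ is metric-free, the ellipsoids not containing $x$ can be divided into groups such that, within each group, $S_i=x+t_iC$ for a common ellipsoid $C$ and $\sum\omega_it_i=0$. If all the sets are ellipsoids, the converse holds.*

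For instance, the deconvolution model of [4, Sec. VI-A] consists of an orthant, hyperslabs, and one quadratic constraint. If the blur is invertible, no signal that violates the quadratic constraint is metric-free.

### C. Discussion

The proof of Theorem 6 reduces to the plane and then has two parts. The first shows that any boundary pieces that fail to cancel are described by an algebraic curve, on which their net contribution is a rational function. The second uses convexity to show that this function would have a pole of order strictly between $0$ and $1$, which is impossible.

For nonsmooth sets in dimension $N\ge3$, the condition in Theorem 7ii) is not sufficient. Almost every line misses the segments constructed for Theorem 9ii) below, and yet $G\cap G_R=\emptyset$ for them. For sets with uncountably many edge flats, we prove only the necessary condition.

## V. THE COST OF A CHANGE OF METRIC

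When no signal minimizes both $\Phi$ and $\Phi_R$, one can ask how nearly this can be done. Put $\kappa=\|R\|\,\|R^{-1}\|$ and, for $\varsigma,\tau\ge0$, consider the requirements

$$\Phi(x)\le(\cosh\varsigma)^2\inf\Phi,\qquad \Phi_R(x)\le(\cosh\tau)^2\inf\Phi_R. \tag{6}$$

**Theorem 9** (See Appendix) *Fix a metric $R$ and the weights.*

i) *For every $\theta\in[0,1]$, every $x\in G_{R^\theta}$ satisfies* (6) *with $\varsigma=\frac\theta2\ln\kappa$ and $\tau=\frac{1-\theta}2\ln\kappa$.*

ii) *If $N\ge3$, $m\ge2$, and $\varsigma+\tau<\frac12\ln\kappa$, there are line segments $(S_i)_{i\in I}$ for which no signal satisfies* (6).

Taking $\theta=1$ shows that the value of $\Phi$ at the limit of (4) is at most $(\kappa+1)^2/(4\kappa)$ times the optimal one. For $N\ge3$ and $m\ge2$, item ii) with $\tau=0$ shows that this factor is best possible for every $R$ and all weights. In that range, the metrics $R^\theta$ realize the whole worst-case trade-off between the two criteria.

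## VI. CONCLUSION

For finitely many closed convex sets in a Euclidean space, a least-squares solution can be independent of the metric only if almost every line through it is balanced. This yields exact characterizations for smooth, polyhedral, and planar constraints. When constraints are inconsistent, running a projection algorithm in the metric of the objective can change the problem being solved, and Theorem 9 bounds the resulting loss. A characterization for sets with curved edges in dimension three or more remains open.

## APPENDIX A – PROOFS

Standard facts on convex functions can be found in [10]. Except in the proof of Theorem 9, we translate $x$ to $0$ and discard the sets containing $0$, which contribute nothing to (2), (3), or (5). The normalization of the weights is not needed there. We write
$$p_i(R)=P_i^R0\neq0,\qquad F(R)=\sum_i\omega_ip_i(R).$$

**Proof of Lemma 3:** i): The function $g$ is positively homogeneous, and it is superadditive because $sC+s'C=(s+s')C$. Hence it is concave. Put $p=u/g(u)$. The supergradients of $g$ at $u$ are the vectors $n$ with $\langle n\mid p\rangle=1$ and $-n\in N_C(p)$. Moreover, $u\in\operatorname{int}K$ if and only if $N_C(p)\cap p^\perp=\{0\}$, which holds whenever $\mathbb Ru$ enters $C$.

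Suppose that $u\in\operatorname{int}K$, so that a supergradient exists. If $N_C(p)$ contains a vector having a positive scalar product with $p$, the condition $N_C(p)\cap p^\perp=\{0\}$ forces it to be a line. Otherwise it is generated by the negatives of the supergradients. In both cases, it spans a line exactly when the supergradient is unique.

ii): A concave function is differentiable almost everywhere in the interior of its domain, and its gradient is continuous on the set where it exists. The boundary of $K$ is a null set.

iii): The vectors $Rp$ and $\nabla g(p)$ are both orthogonal to $V$ and have positive scalar products with $p$. Hence $-Rp\in N_C(p)$. The converse follows from this same inclusion. ∎

**Lemma 10** *Suppose that $N=2$. Then $F$ is constant if and only if almost every line through $0$ is balanced.*

**Proof:** *Step 1: A measure that encodes balance.* Each $S_i$ has at most countably many nonsmooth boundary points, and its boundary segments have at most countably many directions. Choose coordinates $(y_1,y_2)$ so that the first axis contains none of these points and is parallel to none of these segments.

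When $\mathbb R(a,1)$ meets $S_i$, let $\lambda_i(a)(a,1)$ be the point of the intersection nearest to $0$. Let $E_i$ be the set of $a$ for which this line enters $S_i$ through a line of the form $\mathbb R(b_i(a),1)$. By Lemma 3i), $E_i$ contains all but countably many of the points where $\lambda_i$ is defined, and $\gamma=1/|\lambda_i|$ is concave near each point of $E_i$. The derivative of $\lambda_i(a)(a,1)$ is parallel to $(b_i(a),1)$, so $b_i=a-\gamma/\gamma'$. Hence

$$\lambda_i'=\frac{\lambda_i}{b_i-a}\ \text{ on }E_i,\qquad b_i'=\frac{\gamma\gamma''}{\gamma'^2}\le0\ \text{ a.e. on }E_i. \tag{7}$$

Define a signed measure $\sigma$ on $\{(a,b)\in\mathbb R^2\mid a\ne b\}$ by

$$\int f\,d\sigma=\sum_i\omega_i\int_{E_i}f(a,b_i(a))\,\frac{\lambda_i(a)}{|a-b_i(a)|}\,da. \tag{8}$$

Step 2 will show that each term is locally finite. By Definition 2, $\sigma=0$ if and only if almost every line is balanced.

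*Step 2: Pencils of metrics.* Up to a positive factor, every metric has the quadratic form $(y_1-ty_2)^2+sy_2^2$, with $t\in\mathbb R$ and $s>0$. Write $p_i(t,s)$ for the corresponding projection. The vectors $(a,1)$ and $(b,1)$ are orthogonal in this metric exactly when
$$\Delta_t(a,b):=(t-a)(b-t)=s .$$

Call $t$ *regular* if no $p_i(t,s)$ lies on either of the lines $y_2=0$ and $y_1=ty_2$. If $p_i(t,s)$ lies on the first line, it is the nearest point of $S_i$ on that line. This point is smooth, and its normal direction $(1,-t)$ determines $t$. If $p_i(t,s)$ lies on the second line, it is the unique minimizer of $|y_2|$ on $S_i$, which again determines $t$. Thus all but finitely many $t$ are regular.

Fix a regular $t$. Then $p_i(t,s)=\lambda_i(a)(a,1)$, where $a\neq t$ is a locally Lipschitz function of $(t,s)$. Let $z_i(t,s)=(a,b)$ be the point with this abscissa on the hyperbola $\Delta_t=s$. Comparing the minimizers for two values of $s$ shows that, as $s$ increases, $y_2^2$ does not increase and $(y_1-ty_2)^2$ does not decrease. Hence $|a-t|$ is nondecreasing, and $\partial_sa$ is either zero or of the same sign as $a-b$.

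By Lemma 3iii), a point $(a,b_i(a))$ with $a\in E_i$ lies on $\Delta_t=s$ if and only if it equals $z_i(t,s)$. We may therefore change variables from $a$ to $s$ in (8). Put $c_i(s)=\lambda_i(a)|\partial_sa|/|a-b|$, which is locally bounded. Then

$$\sigma=\int_0^\infty\mu_s\,ds\ \text{ on }\{\Delta_t>0\},\quad\text{where}\quad\mu_s=\sum_i\omega_ic_i(s)\,\delta_{z_i(t,s)}. \tag{9}$$

By (7), $\partial_sp_i=-c_i(s)(b,1)$ for almost every $s$. This includes the countably many level sets on which $a\notin E_i$, where both sides vanish almost everywhere. Consequently,

$$\partial_sF=-\int(b,1)\,d\mu_s\quad\text{for a.e. }s>0. \tag{10}$$

The measures $\mu_s$ live on disjoint hyperbolas, so $|\sigma|=\int|\mu_s|\,ds$ on $\{\Delta_t>0\}$. Thus a Borel subset of $\{\Delta_t>0\}$ is $|\sigma|$-null if and only if, for almost every $s$, it contains no atom of $\mu_s$. Finally, countably many sets $\{\Delta_t>0\}$ with $t$ regular cover $\{a\ne b\}$.

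*Step 3: Sufficiency.* Suppose that almost every line is balanced. Then $\sigma=0$. By (10) and continuity, $F(R+snn^\top)=F(R)$ for every metric $R$ and every $s\ge0$, where $n$ is normal to the first axis. The admissible axes are dense, so this holds for every $n$. Hence $F(R)=F(R+R')=F(R')$ for all metrics $R$ and $R'$.

From now on we assume that $F$ is constant, and we prove that $\sigma=0$.

*Step 4: The moments of $\mu_s$ are polynomials in $s$.* Say that $f\in\mathbb R[a,b]$ has *order* $k$ if

$$\int f\,\varphi^{(k)}(\Delta_t)\,d\sigma=0\quad\text{for all regular }t\text{ and all }\varphi\in C_c^\infty(]0,+\infty[). \tag{11}$$

Order $k$ implies order $k+1$. By (9) and (10), the polynomials $1$ and $b$ have order $0$.

Suppose that $f$ has order $k$. For $t$ near a regular value, the relevant points $z_i(t,s)$ stay in a compact subset of $\{a\neq b\}$, so we may differentiate (11) in $t$. Since $\partial_t\Delta_t=a+b-2t$, it follows that $(a+b)f$ has order $k+1$. So does $abf$, because
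$$ab=t(a+b)-t^2-\Delta_t\quad\text{and}\quad s\varphi^{(k+1)}=(s\varphi'-k\varphi)^{(k)}.$$

Every polynomial in $(a,b)$ has the form $f_1+bf_2$, with $f_1$ and $f_2$ polynomials in $a+b$ and $ab$. Hence every polynomial $f$ has some order. By (9), a distributional derivative of $s\mapsto\int f\,d\mu_s$ then vanishes, so this function agrees almost everywhere with a polynomial.

*Step 5: The measure is carried by algebraic curves.* Fix a regular $t$ and let $w_k(s)$ be the polynomial equal to $\int a^k\,d\mu_s$ almost everywhere. Put $H_0=1$ and $H_n=\det(w_{j+k})_{0\le j,k<n}$. The atoms of $\mu_s$ have distinct abscissas. By the Vandermonde formula, a measure with exactly $n$ atoms has a nonzero Hankel determinant of size $n$, and its larger ones vanish.

Let $n\le m$ be the largest index with $H_n\not\equiv0$. For almost every $s$, the measure $\mu_s$ then has exactly $n$ atoms. Their abscissas are the roots of the polynomial $\pi(\cdot,s)$ of degree $n$, where $\pi(\xi,s)$ is the determinant with rows $(w_j,\dots,w_{j+n})$, $0\le j<n$, and $(1,\xi,\dots,\xi^n)$. The mass of the atom with abscissa $\xi$ is
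$$\frac1{\partial_\xi\pi(\xi,s)}\int\frac{\pi(a,s)-\pi(\xi,s)}{a-\xi}\,d\mu_s ,$$
which is a rational function of $(\xi,s)$.

Substituting $s=\Delta_t(a,b)$, we obtain a nonzero polynomial $\Pi_t(a,b)$ and a rational function $M_t(a,b)$ with the following property.

(A) *For almost every $s>0$, the complex zeros of $\Pi_t$ on $\Delta_t=s$ are exactly the atoms of $\mu_s$, and their masses are given by $M_t$.*

In particular, the restriction of $\sigma$ to $\{\Delta_t>0\}$ is carried by $\{\Pi_t=0\}$.

*Step 6: Two properties of these curves.* Let $Z\subset\mathbb C^2$ be an irreducible algebraic curve with $|\sigma|(Z)>0$. By (8), it is not a vertical line. Apart from finitely many points, its real part consists of analytic arcs $b=\beta(a)$. At nonisolated points of $\{b_i=\beta\}$, the two derivatives agree whenever they exist. Thus (7) gives the first property.

(B) *The slope of $Z$ is nonpositive at $|\sigma|$-almost every point.*

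Next, take any regular $t$ with $|\sigma|(Z\cap\{\Delta_t>0\})>0$. By (9), $\Delta_t$ is not constant on $Z$. Choose an arc of positive $|\sigma|$-measure in $\{\Delta_t>0\}$ on which $d\Delta_t/da\ne0$. Computing the density of $\sigma$ on this arc from (8), and again from (9) and (A), gives

$$\sum_{i:\ b_i(a)=\beta(a)}\omega_i\lambda_i(a)=\Lambda,\quad\text{where}\quad\Lambda=\pm(b-a)M_t\,\frac{d\Delta_t}{da}, \tag{12}$$

on a set of positive measure on which both sides are nonzero. The sign is fixed, so $\Lambda$ is a nonzero rational function on $Z$.

On a smaller set of positive measure, the sum in (12) runs over a fixed set of indices. Differentiating at the nonisolated points of that set and using (7), we obtain the second property,

$$\frac{d\Lambda}{da}=\frac{\Lambda}{b-a}. \tag{13}$$

This identity between rational functions holds at infinitely many points, and hence on all of $Z$.

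*Step 7: The curve $Z$ is a horizontal line.* Suppose not. By (B), some arc of positive $|\sigma|$-measure has negative slope and avoids the diagonal. After reversing the first axis if necessary, we have $a<b$ on this arc. Choose points $(a_2,b_2)$ and $(a_1,b_1)$ on it, with $a_2<a_1$, such that the part of the arc to the left of $a_2$ has positive measure. Put $T=\,]a_2,b_2[$, which contains $[a_1,b_1]$. Then $|\sigma|(Z\cap\{\Delta_t>0\})>0$ for every $t\in T$. In particular, $\Pi_t$ vanishes on $Z$ for every regular $t\in T$. We claim the following.

(C) *If $t\in T$, every complex point of $Z$ at which $\Delta_t$ is real and positive is a real point.*

For regular $t$ and almost every value $s$ of $\Delta_t$, this follows from (A). Such pairs $(t,s)$ are dense. Since $\Delta_t$ is nonconstant on every local branch of $Z$, Hurwitz's theorem shows that every point in (C) is a limit of points associated with such pairs. This proves (C).

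We now show that $Z$ meets the diagonal. Let $(a_0,b_0)$ minimize $b-a$ over the nonempty compact set
$$\{(a,b)\in Z\cap\mathbb R^2\mid a_1\le a\le b\le b_1\}.$$
Suppose that $a_0<b_0$. Take a regular $t\in\,]a_0,b_0[$ and put $s_0=\Delta_t(a_0,b_0)$. A local branch of $Z$ provides a continuous path $(a(s),b(s))$, for $s_0-\varepsilon<s\le s_0$, that ends at $(a_0,b_0)$, satisfies $\Delta_t=s$, and is analytic for $s<s_0$. The path is real by (C). By (A), (B), and the description of null sets in Step 2, its slope $\beta'$ is nonpositive. Differentiating $(t-a)(b-t)=s$ gives
$$a'(s)\,\big[(t-a)\beta'-(b-t)\big]=1 ,$$
so $a'<0$ and $b'\ge0$. Decreasing $s$ therefore contradicts the minimality of $b_0-a_0$. Hence $(a_0,a_0)\in Z$, with $a_0\in T$.

Near this point, every complex point of $Z$ satisfies

$$\operatorname{Im}a\cdot\operatorname{Im}b\le0. \tag{14}$$

Indeed, if the product were positive, the number
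$$t=\frac{\operatorname{Re}a\operatorname{Im}b+\operatorname{Re}b\operatorname{Im}a}{\operatorname{Im}a+\operatorname{Im}b}$$
would lie between $\operatorname{Re}a$ and $\operatorname{Re}b$, and hence in $T$. We would then have $\Delta_t(a,b)=(t-\operatorname{Re}a)(\operatorname{Re}b-t)+\operatorname{Im}a\operatorname{Im}b>0$, contradicting (C).

We next argue as in Rellich's theorem on real roots. Take a Puiseux branch $a=a_0+z^k$, $b=a_0+\sum_{l\ge1}\psi_lz^l$ of $Z$. By (14), $\operatorname{Im}b$ vanishes on the rays $\arg z=0$ and $\arg z=\pi/k$, across which $\operatorname{Im}a$ changes sign. Hence every $\psi_l$ is real, and $\psi_l=0$ unless $k$ divides $l$. The branch is therefore the graph of a nonconstant holomorphic function $b=\beta(a)$ with real coefficients. By (14), the leading term of $\beta(a)-a_0$ must be linear with a negative coefficient, that is, $\beta'(a_0)<0$.

Along this branch, $\Lambda$ is a nonzero meromorphic function of $a$, so the residue of $\Lambda'/\Lambda$ at $a_0$ is an integer. By (13), however, this residue is
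$$\frac1{\beta'(a_0)-1}\in\,]-1,0[ ,$$
a contradiction.

*Step 8: Conclusion.* Suppose that $\sigma\neq0$, and choose a regular $t$ with $|\sigma|(\{\Delta_t>0\})>0$. By Steps 5 and 7, the restriction of $\sigma$ to $\{\Delta_t>0\}$ is carried by finitely many lines $b=t+\nu_j$, each of positive measure, where the $\nu_j$ are distinct and nonzero.

On the $j$th line, (13) shows that $\Lambda$ is a nonzero multiple of $1/(b-a)$. Moreover, $b-a=(s+\nu_j^2)/\nu_j$ and $d\Delta_t/da=-\nu_j$ there. By (12) and (A), the mass of $\mu_s$ on this line is $\gamma_j/(s+\nu_j^2)^2$, with $\gamma_j\ne0$. Since $F$ is constant, (10) gives
$$\sum_j\frac{\gamma_j}{(s+\nu_j^2)^2}\,(\nu_j,1)\equiv0 .$$
At most two terms share a pole, and their vectors $(\pm\nu_j,1)$ are linearly independent. Hence every $\gamma_j$ vanishes, a contradiction. ∎

**Proof of Theorem 6:** By (2), $F\equiv0$. We show by induction on $N$ that almost every line is balanced whenever $F$ is constant. The case $N=2$ is Lemma 10, so let $N\ge3$.

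For almost every hyperplane $W=n^\perp$, each $S_i$ either meets $W$ or has a unique point nearest to $W$. To see this, consider the concave function $h_i(n)=\inf_{y\in S_i}\langle n\mid y\rangle$. If $S_i$ misses $W$, then $n$ or $-n$ belongs to the convex cone $\{h_i\ge0\}$. Almost every point of this cone is an interior point at which $h_i$ is differentiable, and there the infimum is attained at a unique point.

Fix such a $W$ and let $s\to+\infty$. Then $p_i(R+snn^\top)$ converges to the point of least $R$-norm among the minimizers of $|\langle n\mid\cdot\rangle|$ on $S_i$. This point is $P^R_{S_i\cap W}0$ if $S_i$ meets $W$, and it is independent of $R$ otherwise. Thus the nonempty sections $S_i\cap W$ satisfy the induction hypothesis, and almost every line in $W$ is balanced for them.

By Fubini's theorem, almost every line $\ell$ is balanced for the sections in almost every hyperplane $W\supset\ell$. By Lemma 3ii), we may also assume that $\ell$ enters every $S_i$ that it meets, say through $U_i$. By Lemma 3i), it then enters $S_i\cap W$ at the same point through $U_i\cap W$. Two distinct hyperplanes $U_i$ and $U_j$ have the same intersection with $W$ only if $W=\ell+(U_i\cap U_j)$. Choosing $W$ outside these finitely many exceptions shows that $\ell$ is balanced. ∎

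**Proof of Theorem 7:** We first show that, if almost every line is balanced, then (5) holds for generic $R$ and every *hyperplane* $V$.

Let $\mathcal O_i$ be the set of metrics for which $p_i(R)$ is smooth. Its complement is the union over $k\ge1$ of the closed sets of metrics for which $S_i$ has two unit normals $n,n'$ at $p_i(R)$ with $|\langle n\mid n'\rangle|\le1-1/k$. Hence $\overline{\mathcal O_i}\setminus\mathcal O_i$ is a countable union of closed sets with empty interior. A generic $R$ avoids these sets for every $i$.

Fix such an $R$ and a hyperplane $V$. Let $I_V$ be the set of indices in (5), and put $\ell=R^{-1}V^\perp$. By Lemma 3, $\ell$ enters every $S_i$ with $i\in I_V$ through $V$, and there are balanced lines $\ell_k\to\ell$ that enter all these sets.

Suppose that, along a subsequence, $\ell_k$ enters some $S_j$ through the same hyperplane $U_k$ as some $S_i$ with $i\in I_V$. Then $U_k\to V$. Choose linear maps $T_k\to\mathrm{Id}$ sending $\ell_k$ to $\ell$ and $U_k$ to $V$, and put $R_k=T_k^\top RT_k$. By Lemma 3iii), $R_k\in\mathcal O_j$ and $p_j(R_k)\in\ell_k$. It follows that $R\in\mathcal O_j$ and $p_j(R)\in\ell$, so $j\in I_V$.

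Thus, for large $k$, the set $I_V$ is a union of the groups that appear in (3) for $\ell_k$. Summing over these groups and letting $k\to+\infty$ proves (5).

i): Necessity is Theorem 6. Conversely, every $p_i(R)$ is smooth, so the preceding argument gives $F=0$ on a dense set. By continuity, $F\equiv0$.

ii): Combine Lemma 10 with (2).

iii): Sufficiency follows by summing (5) over $V$ and using continuity. For necessity, Theorem 6 and the preceding argument settle the case of hyperplanes. Discard in addition the boundaries of the sets $\overline{\mathcal O_i}$ and of the closed sets $\{R\mid p_i(R)=P_A^R0\}$, where $A$ is an edge flat of $S_i$. These are countably many nowhere dense sets.

Let $R_0$ be a remaining metric, and let $I_0$ be the set of indices for which $p_i(R_0)$ is not smooth. For $i\in I_0$, let $A_i$ be the edge flat at this point. Then $p_i(R)=P_{A_i}^R0$ at $R_0$, and hence near $R_0$. For generic $R$ near $R_0$, the indices with smooth projections are exactly those outside $I_0$, and their contributions to $F$ sum to zero. Grouping the flats by their direction $V$, we obtain an identity of rational functions of $R$:

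$$\sum_V(\mathrm{Id}-P_V^R)v_V=0,\quad\text{where}\quad v_V=\sum_{i\in I_0:\ V_i(p_i(R_0))=V}\omega_ip_i(R_0). \tag{15}$$

For $V\ne\{0\}$, the corresponding term has as denominator the determinant of the form $\langle R\cdot\mid\cdot\rangle$ restricted to $V$. These symmetric determinants are irreducible. They are also pairwise nonproportional: if $V\not\subset V'$, evaluate them at a positive semidefinite operator whose kernel is a line in $V$ not contained in $V'$.

Each term in (15) is therefore a polynomial. Being homogeneous of degree zero, it is constant, and its value at $R_0$ is $v_V$. Thus $Rv_V\perp V$ for every metric $R$, which forces $v_V=0$ when $V\neq\{0\}$. The case $V=\{0\}$ then follows from (15). ∎

**Proof of Corollary 8:** For an ellipsoid, the function $g$ of Lemma 3 is analytic on $\operatorname{int}K$. Suppose that a set of lines of positive measure enter two ellipsoids $S_i$ and $S_j$ through common hyperplanes. Replace $S_j$ by $-S_j$ if necessary. Then $\nabla\ln g_i=\nabla\ln g_j$ on a subset of positive measure of the connected set $\operatorname{int}K_i\cap\operatorname{int}K_j$, so $g_i/g_j$ is constant there. Thus $S_i$ and a multiple of $S_j$ share an open piece of boundary, and they coincide.

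The polyhedra have finitely many tangent hyperplanes, and at most one line enters a given ellipsoid through each of them. Hence, for almost every line meeting an ellipsoid $C$ of the family, the group containing $C$ in (3) consists exactly of the sets $S_i=t_iC$. Theorem 6 then gives $\sum\omega_it_i=0$. The converse follows from $P^R_{tC}0=tP_C^R0$. ∎

**Proof of Theorem 9:** Scale $R$ so that its extreme eigenvalues are $1$ and $\kappa$.

i): First let $x\in G_R$ and put $e_i=x-P_i^Rx$. For families of vectors, write $\langle\mathbf e\mid\mathbf f\rangle=\sum_i\omega_i\langle e_i\mid f_i\rangle$. Let $y\in\mathcal H$, and let $q_i$ be its ordinary projection onto $S_i$. Since $\sum_i\omega_ie_i=0$ and $\langle Re_i\mid q_i-P_i^Rx\rangle\le0$, we have
$$\langle R\mathbf e\mid\mathbf e\rangle\le\sum_i\omega_i\langle Re_i\mid y-q_i\rangle\le\|R\mathbf e\|\sqrt{\Phi(y)}.$$
The operator $(R-\mathrm{Id})(\kappa\,\mathrm{Id}-R)$ is positive semidefinite, which gives the Kantorovich inequality
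$$2\sqrt\kappa\,\|R\mathbf e\|\,\|\mathbf e\|\le\|R\mathbf e\|^2+\kappa\|\mathbf e\|^2\le(\kappa+1)\langle R\mathbf e\mid\mathbf e\rangle .$$
Therefore $\Phi(x)\le\|\mathbf e\|^2\le\cosh^2(\tfrac12\ln\kappa)\,\Phi(y)$.

Applying this bound to $R^\theta$ gives the first inequality in (6). For the second, take $\|\cdot\|_R$ as the reference norm. The norm $\|\cdot\|_{R^\theta}$ is then represented by $R^{\theta-1}$, whose condition number is $\kappa^{1-\theta}$.

ii): Use as coordinates three orthonormal eigenvectors of $R$, the first two having eigenvalues $1$ and $\kappa$. Put $c=e^\varsigma$, let $L>0$, and set
$$u=\frac{(1,c,0)}{1+c^2},\qquad v=\frac{(\kappa,c,0)}{\kappa+c^2},\qquad w=(0,0,L).$$
Take $S_1=[0,w]$ and $S_2=\dots=S_m=[u,v+w]$. Direct computation gives $\langle u\mid v-u\rangle=\langle Rv\mid v-u\rangle=0$ and
$$\rho_1:=\frac{\|v-u\|}{\|u\|}=\frac{c(\kappa-1)}{\kappa+c^2},\qquad\rho_2:=\frac{\|v-u\|_R}{\|v\|_R}=\frac{c(\kappa-1)}{\sqrt\kappa\,(1+c^2)} .$$
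For $s\in[0,1]$, the squared distances from $u+s(v+w-u)$ to $S_1$ in the two norms are
$$\|u\|^2(1+s^2\rho_1^2)\quad\text{and}\quad\|v\|_R^2\big(1+(1-s)^2\rho_2^2\big).$$
In either norm, the criterion at $x$ is at least $\omega_1(1-\omega_1)$ times the squared distance from $S_1$ to the projection of $x$ onto $S_2$. Its infimum is $\omega_1(1-\omega_1)$ times the squared distance between $S_1$ and $S_2$.

Suppose that $x$ satisfies (6). Let $s_1$ and $s_2$ be the parameters of its projections onto $S_2$ in the two norms. Then $s_1\le(\sinh\varsigma)/\rho_1$ and $1-s_2\le(\sinh\tau)/\rho_2$. Both projections lie within a distance of $x$ that is bounded independently of $L$, so $|s_1-s_2|=O(1/L)$. Hence

$$1\le\frac{\sinh\varsigma}{\rho_1}+\frac{\sinh\tau}{\rho_2}+O(1/L). \tag{16}$$

On the other hand, $\sinh\varsigma=(c^2-1)/(2c)$, and $\tau<\frac12\ln\kappa-\varsigma$ gives $\sinh\tau<(\kappa-c^2)/(2c\sqrt\kappa)$. Therefore
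$$\frac{\sinh\varsigma}{\rho_1}+\frac{\sinh\tau}{\rho_2}<\frac{(c^2-1)(\kappa+c^2)+(\kappa-c^2)(1+c^2)}{2c^2(\kappa-1)}=1,$$
which contradicts (16) for large $L$. ∎
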